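# First-Fit under Random Arrivals: Fair Coach Reservation and Interval Coloring with χ + o(n) Colors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A railway that sells reserved seats first-come, first-served has only one decision left: which coach to give to each request. We analyze First-Fit, which takes the first coach with enough room. Suppose that $N$ passengers, in groups of at most $g\le\sqrt N$, book in uniformly random order, and that $W$ of them need the busiest leg. With high probability, First-Fit seats them all using $W+O(N\log\log N/\log N)$ seats plus $g-1$ spare seats per coach, whatever the number of legs. When $N/W$ is bounded, the resulting worst-case revenue guarantee is asymptotically the best possible for a fair policy. The proof also shows that random-order First-Fit colors every $n$-vertex graph with at most its degeneracy plus $o(n)$ colors with high probability. For interval and chordal graphs, this is $\chi+o(n)$.

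We then compare First-Fit with strict fairness, under which all assignments can be postponed until departure. Consider $m$ identical coaches and $O(m)$ independent requests from a fixed distribution. Suppose that, in the fluid limit, no itinerary still on sale lies between two sold-out legs, and enough single travelers are present to fill the gaps left by groups. Then the two policies disagree on $O(\sqrt{m\log m})$ requests in expectation, and on $O(\log m)$ if the sell-out times have no ties. The first condition cannot be dropped. Finally, choosing a feasible coach at random can lose almost all the revenue that First-Fit collects.

## 1 Introduction

This article concerns the coach reservation problem (CRP) of Cardonha and Raghunathan (2024). Groups request itineraries along a railway line, and each accepted group must be placed at once in a single coach. Under the *first-come, first-served* (FCFS) rule, the company must accept any request that fits in some coach. Under the *strict* rule (SFCFS), it may rearrange earlier passengers, but it must accept whenever some rearrangement makes room.

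In their experiments with Shinkansen data, Cardonha and Raghunathan found that simple assignment rules, using no forecasts or optimization, come within 1% of the best fair plans computed in hindsight. They also found that postponing assignments hardly changes revenue. Worst-case theory predicts neither observation. We prove asymptotic counterparts of both for First-Fit, and we identify circumstances in which they fail.

### 1.1 Technical Background and Challenges

The difficulty in CRP is fragmentation: the free seats on consecutive legs may be in different coaches.

**Example 1 (Fragmentation).** A train has two coaches with $\omega$ seats each. Four batches of $\omega$ single travelers request, in turn, the legs $\{1\}$, $\{1,2\}$, $\{3\}$ and $\{2,3\}$. All of them could be seated. First-Fit puts the first and third batches in coach 1 and the second in coach 2, so it must reject the entire fourth batch.

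If we delete the first batch from this seating, every leg is at most half full, and a traveler on $\{2,3\}$ still has no seat. Spare capacity on every leg therefore does not guarantee an assignment. Remark 1 of Cardonha and Raghunathan (2024), which underlies their leg-independent competitive ratio, asserts such a guarantee, and we do not use it. Our first theorem shows that its conclusion does hold, up to $o(N)$ seats, for the seatings that First-Fit produces in random order.

Concentration of demand does not explain this by itself. A rule that picks a feasible coach at random sees the same demand and can fragment the train severely (§6). The relevant property of First-Fit is that each coach serves, oldest first, the requests refused by the preceding coaches. We therefore treat the coach number as time in a queueing system and bound how far any request can fall behind. An itinerary may be blocked at a different leg in each coach, so the argument proceeds by induction from one end of the line.

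### 1.2 Contributions of this work

Theorem 1 concerns arbitrary instances in random order with groups of at most $g\le\sqrt N$ passengers. After $g-1$ seats per coach are set aside, fragmentation costs First-Fit only $o(N)$ seats. The bound is uniform in the number of legs and in the number and sizes of the coaches.

Two consequences follow. First, let $U$ be the number of seats not set aside. If $N/W$ is bounded, as it is on any fixed line, First-Fit has competitive ratio $\min\{1,U/W\}-o(1)$ for arbitrary fares. No fair policy has a better guarantee in general, even if it knows the future and can postpone assignments (Corollary 1). Second, greedy coloring in random order uses $\chi+o(n)$ colors on every interval or chordal graph with high probability (Corollary 2). Example 1, with one-seat coaches, shows that a bad order can waste $n/4$ colors.

Theorem 2 follows the sale beyond the moment at which legs sell out. For a fixed demand distribution satisfying the two conditions in the abstract, First-Fit accepts nearly the same individual requests as SFCFS. Without ties, the expected number of disagreements is logarithmic in the size of the train. For one-seat coaches and a fixed distribution with a unique busiest leg, First-Fit uses only a constant expected number of seats more than the offline minimum (Corollary 3).

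## 2 Literature Review

Boyar and Larsen (1999) introduced fair seat reservation with adversarial arrivals. With fares proportional to distance, fair deterministic algorithms have competitive ratio $\Theta(1/d)$ on $d$ legs, even when all requests could be seated. With equal fares on such instances, the asymptotic ratio is $1/2$ for deterministic algorithms and at most $7/9$ for randomized ones (Bach et al., 2003). Corollary 1 shows that, in random order, the ratio of First-Fit on these instances tends to 1 as the demand on a fixed line grows.

Other work allows the seller to reject at will. In random order, Naori and Raz (2019) obtain the ratio $1/(4d+2)$ for vector packing, and Kesselheim et al. (2018) obtain ratios near 1 when every individual capacity is large. Zhu et al. (2023) and Hu and Wu (2025) design seat assignment policies for known demand distributions. These policies solve optimization problems and need not respect FCFS. When demand far exceeds capacity, they can earn more than any fair policy.

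With one-seat coaches, assignment is online interval coloring. In adversarial order, the best deterministic guarantee is $3\chi-2$ colors (Kierstead and Trotter, 1981). The worst-case ratio of First-Fit is at least 5 (Kierstead et al., 2016) and at most $3+2\sqrt2$ (Faghfoor Maghrebi, 2026).

On graphs of degeneracy $\kappa$, First-Fit uses at most $\kappa+1$ colors in a suitable order (Szekeres and Wilf, 1968) and $O(\kappa\log n)$ in every order (Irani, 1994). In random order, Bosek et al. (2024) prove the bound $\Theta(\log n/\log\log n)$ for forests, and Xu et al. (2026) prove $O(\kappa\log n/\log\log n)$ for fixed $\kappa$. Ye et al. (2026) observe that random order still requires $2\chi-1$ colors on unit interval graphs made of very many copies of a bad instance. A ratio tending to 1 thus requires some restriction on $n/\chi$. We know of no earlier random-order bound with leading term $\kappa$ for all graphs, or $\chi$ for all interval graphs.

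We borrow two ideas from queueing theory. The first is local pooling, which Dimakis and Walrand (2006) introduced to prove the stability of longest-queue-first scheduling, and which holds for chordal conflict graphs (Zussman et al., 2008). It motivates our use of the last leg of an itinerary. The second is the geometric recursion in the analysis of longest-in-system packet routing by Andrews et al. (2001), which Lemma 1 adapts. Our proofs do not invoke the results of these papers.

## 3 Problem Description and Notation

A line has legs $1,\dots,d$. A request $r$ consists of $n(r)\le g$ passengers, a nonempty interval of legs called its *itinerary*, and a fare $p(r)\ge0$. Two requests *overlap* if they share a leg. The train has coaches $1,\dots,m$ with capacities $\omega_c\ge g$. A set of requests is *feasible* if each can be assigned to one coach without exceeding any capacity on any leg.

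We write $N$ for the total number of passengers and $W$ for the *peak demand*, the largest number of passengers requesting a common leg. Thus $W\le N\le dW$. The *usable capacities* are
$$u_c=\omega_c-g+1,\qquad U_c=u_1+\dots+u_c,\qquad U_0=0,\qquad U=U_m .$$
When $g=1$, $U$ is the number of seats. For identical coaches, $U\ge(1-\delta)m\omega$, where $\delta=g/\omega$.

### 3.1 Fairness Constraints

An FCFS policy never moves a passenger and accepts every request that fits in some coach. SFCFS accepts a request exactly when it forms a feasible set with the requests already accepted. The competitive ratio of a policy on an instance is its expected revenue divided by the largest revenue of a feasible set. This benchmark is not subject to fairness.

### 3.2 Online Models

In the *random order model*, an adversary chooses the requests, which then arrive in uniformly random order. For the analysis, we generate this order from independent uniform times $a(r)\in[0,1]$.

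In the *arrival rate model*, there is a fixed finite set $\mathcal T$ of types, each specifying an itinerary and a group size $n(t)$. Requests are independent, and each has type $t$ with probability $\lambda_t>0$.

We use the inequality of Hoeffding (1963): a sum of independent variables $X_i\in[0,b_i]$ exceeds its mean by $x$ with probability at most $\exp(-2x^2/\sum_i b_i^2)$, and the same bound holds for downward deviations.

## 4 First-Fit in the Random Order Model

### 4.1 Description of the Algorithm

First-Fit assigns each request to the lowest-numbered coach in which it fits, and rejects it if there is none. It respects FCFS and uses no information about fares or future demand.

We say that a request *passes* coach $c$ if it is not seated in any of the coaches $1,\dots,c$. Every request passes coach 0, and the rejected requests are those that pass coach $m$.

**Remark 1 (Blocking).** If $r$ passes coach $c$, then each coach $c'\in\{1,\dots,c\}$ holds, on some leg of $r$, at least $\omega_{c'}-n(r)+1\ge u_{c'}$ passengers who arrived before $r$.

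### 4.2 Analysis of First-Fit

A *layering* assigns to each request a layer $\pi(r)\in\{1,\dots,L\}$. Let $S(r)$ be the set of requests $r'$ that overlap $r$ and have $\pi(r')\ge\pi(r)$, including $r$ itself. The requests using any given leg all belong to a single set $S(r)$: choose $r$ of lowest layer among them.

Lemma 1 is the core of the analysis. It is deterministic, and it holds even if itineraries are arbitrary nonempty sets of legs.

**Lemma 1 (Bounded lag).** *Let the requests arrive at distinct times $a(r)\ge0$, and let $V>0$ and $D\ge0$. Suppose that, for every $r$ and every closed time interval $I$, at most $V|I|+D$ passengers of $S(r)$ arrive during $I$. Then, for every $\varepsilon\in(0,1)$, a request $r$ can pass coach $c$ only if*
$$(1-\varepsilon)\,U_c\le V a(r)+2D\varepsilon^{-L}.$$

*Proof.* Put $\rho=1-\varepsilon$ and rescale time by $s(r)=Va(r)/\rho$. A rescaled interval of length $w$ contains at most $\rho w+D$ passengers of any set $S(r)$, and hence at most that many passengers using any one leg.

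If $r$ passes $c$, call $U_c-s(r)$ the *lag* of the pair $(r,c)$. Let $\theta_j$ be the maximum of zero and all lags with $\pi(r)\le j$. Put $\theta_0=0$ and $M=\theta_L$. Every request that passes a coach $c$ then arrives at time $U_c-M$ or later. We claim that
$$\theta_j\le\rho M+\varepsilon\theta_{j-1}+2D\qquad(1\le j\le L).\tag{1}$$

Let $r$ pass $c$, with $\pi(r)\le j$. Call a request *low* if it arrives before $r$ and its layer is less than $j$. An earlier request that overlaps $r$ is either low or in $S(r)$. If coaches $1,\dots,c$ contain no low request, Remark 1 gives $U_c\le\rho s(r)+D$, so the lag is at most $D$.

Otherwise, let $b\le c$ be the last of these coaches that contains a low request. That request passed coach $b-1$ before $r$ arrived, so
$$U_{b-1}-s(r)\le\theta_{j-1}.\tag{2}$$
Let $s^*\le s(r)$ be the first time at which any request passes coach $b$. At that time, coach $b$ holds at least $u_b$ passengers on one leg. They all passed coach $b-1$, so they arrived during $[U_{b-1}-M,s^*]$. Hence
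$$u_b\le\rho\,(s^*-U_{b-1}+M)+D .$$
The passengers who block $r$ in coaches $b+1,\dots,c$ are not low, so they belong to $S(r)$. They passed coach $b$, so they arrived during $[s^*,s(r)]$. Hence
$$U_c-U_b\le\rho\,(s(r)-s^*)+D .$$
Adding the last two inequalities and rearranging, we obtain
$$U_c-s(r)\le\rho M+\varepsilon\,(U_{b-1}-s(r))+2D .$$
Together with (2), this proves (1).

We rewrite (1) as $M-\theta_j\ge\varepsilon(M-\theta_{j-1})-2D$. Iteration gives
$$0=M-\theta_L\ge\varepsilon^LM-2D/\rho .$$
Thus $\rho M\le2D\varepsilon^{-L}$, and the lemma follows from $U_c\le s(r)+M$. ∎

Lemma 2 verifies the hypothesis of Lemma 1 for random arrivals.

**Lemma 2 (Regular arrivals).** *Fix a layering in which every $S(r)$ contains at most $V$ passengers. In the random order model, the hypothesis of Lemma 1 holds with $D=2+\sqrt{2gN\ln N}$, with probability at least $1-1/N$.*

*Proof.* There are at most $N$ sets $S(r)$ and at most $N^2$ intervals with distinct endpoints in $\{0,1/N,\dots,1\}$. Fix one set and one interval. Since $\sum_r n(r)^2\le gN$, Hoeffding's inequality shows that the number of arriving passengers exceeds its mean by $\sqrt{2gN\ln N}$ with probability at most $N^{-4}$. Take a union bound. Any other subinterval of $[0,1]$ lies in a grid interval that is longer by at most $2/N$, which increases the mean by at most 2. ∎

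The error in Lemma 1 is exponential in the number of layers. To obtain a bound that does not depend on $d$, we form layers with nearly equal numbers of passengers.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Consider any instance with $N\ge3$ and $g\le\sqrt N$, and put*
$$\Delta=CN\min\left\{\frac{\ln\ln N}{\ln N},\;N^{-1/(5d+5)}\right\}.$$
*In the random order model, with probability at least $1-1/N$, every request $r$ and every coach $c$ that it passes satisfy*
$$U_c\le W a(r)+\Delta .$$
*In particular, if $U>W+\Delta$, then First-Fit accepts all requests with probability at least $1-1/N$.*

*Proof.* We prove the statement for each term of the minimum separately. Remark 1 gives $U_c\le N$ whenever a request passes $c$, so by enlarging $C$ we may assume that $N$ is large. Since $g\le\sqrt N$, Lemma 2 applies with $D=O(N^{4/5})$.

List the requests in nondecreasing order of their last leg. A request that overlaps $r$ and follows it in the list must use the last leg of $r$. The list therefore has the following property.

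> (P) Each request, together with the later requests in the list that overlap it, comprises at most $W$ passengers.

For the first term, set $L=\lfloor\ln N/(8\ln\ln N)\rfloor$ and $\varepsilon=1/\ln N$, so that $\varepsilon^{-L}\le N^{1/8}$. Let $N_r$ count the passengers in the list up to and including $r$, and put $\pi(r)=\lceil LN_r/N\rceil$. Each layer has at most $N/L+g$ passengers. By (P), each $S(r)$ has at most $V=W+N/L+g$ passengers. Lemmas 1 and 2 give
$$U_c\le Wa(r)+\frac NL+g+\varepsilon N+O\big(N^{4/5+1/8}\big)=Wa(r)+O\!\left(\frac{N\ln\ln N}{\ln N}\right).$$

For the second term, let $\pi(r)$ be the last leg of $r$. Then $L=d$, and we can take $V=W$. With $\varepsilon=N^{-1/(5d+5)}$, both $\varepsilon N$ and $D\varepsilon^{-d}$ are $O(N^{1-1/(5d+5)})$. ∎

### 4.3 The Price of Fairness

Theorem 1 protects every request that arrives early enough, whatever its itinerary or size. It therefore yields a revenue guarantee for arbitrary fares.

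**Corollary 1.** *Under the assumptions of Theorem 1, First-Fit accepts each request with probability at least*
$$\min\{1,U/W\}-(\Delta+1)/W,$$
*and its competitive ratio is at least this quantity. The error term tends to zero if $N\to\infty$ and $N/W=o(\log N/\log\log N)$.*

*Conversely, suppose that $g$ divides $W$ and every $\omega_c+1$, which is automatic for $g=1$. Then there is an instance with $N=W$ on which every FCFS policy, even one that knows the arrival sequence, has ratio $\min\{1,U/W\}$. So does SFCFS.*

*Proof.* Request $r$ is accepted if the event in Theorem 1 holds and $Wa(r)+\Delta<U$. This has probability at least $\min\{1,U/W\}-\Delta/W-1/N$, and $1/N\le1/W$. The optimal revenue is at most $\sum_r p(r)$, so the bound on the ratio follows.

For the converse, take one leg and $W/g$ groups of size $g$. One group has fare 1, and the others have fare 0. Coach $c$ has room for exactly $u_c/g$ groups. Every fair policy therefore accepts precisely the first $\min\{U,W\}/g$ arrivals, and the paying group is among them with probability $\min\{1,U/W\}$. ∎

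### 4.4 Consequences for Graph Coloring

The *degeneracy* $\kappa(G)$ of a graph is the least $\kappa$ for which the vertices can be listed so that each has at most $\kappa$ later neighbors.

**Corollary 2.** *On every graph $G$ with $n\ge3$ vertices, First-Fit in random order uses at most*
$$\kappa(G)+O(n\log\log n/\log n)$$
*colors with probability at least $1-1/n$. If $G$ is chordal, and in particular if it is an interval graph, $\kappa(G)$ can be replaced by $\chi(G)$.*

*Proof.* Take $n$ one-seat coaches. Treat each vertex as a single traveler whose legs are its incident edges and one private leg. Then First-Fit assignment is First-Fit coloring. The proof of the first bound in Theorem 1 used the line only through (P), which holds here with $W=\kappa(G)+1$. A chordal graph has a listing in which each vertex and its later neighbors form a clique, so $\kappa(G)+1\le\chi(G)$. ∎

For example, draw $n$ intervals independently from any fixed distribution on real intervals of positive length, such as the model of Scheinerman (1988). Some rational point is covered with positive probability, so $\chi$ grows linearly in $n$. The number of colors used by First-Fit, divided by $\chi$, therefore tends to 1 in probability.

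## 5 First-Fit with Arrival Rates

Theorem 1 says nothing about requests that arrive after the busiest leg has sold out. We now compare First-Fit with SFCFS over the entire selling horizon.

The train has $m$ coaches of a fixed capacity $\omega$, and at most $\sigma m$ requests arrive, for a fixed $\sigma>0$. Throughout this section $m$ is large, and implicit constants depend only on $\omega$, $\sigma$ and the demand distribution. We write $q_t=\lambda_t n(t)$, and $t\ni\ell$ means that type $t$ uses leg $\ell$. A *single* type is one with $n(t)=1$.

### 5.1 The Fluid Model

Our assumptions refer to a deterministic version of the sale, which is the progressive filling procedure of max-min fairness (Bertsekas and Gallager, 1992). Initially all types are open. An open type $t$ adds load at rate $q_t$ to each of its legs. Whenever, before time $\sigma$, a leg used by an open type has load $\omega$, we declare one such leg *sold out* and close all open types that use it. We repeat this at the same instant if necessary, and we stop at time $\sigma$.

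Let $\ell_1,\dots,\ell_K$ be the sold-out legs, with sell-out times $0<\tau_1\le\dots\le\tau_K<\sigma$. The types closed by $\ell_k$ form *class* $k$. Those never closed form class $K+1$, and we put $\tau_{K+1}=\sigma$. Let $k(t)$ be the class of $t$. All types using $\ell_k$ have class at most $k$, and
$$\sum_{t\ni\ell}q_t\tau_{k(t)}\le\omega\quad\text{for every leg }\ell,\text{ with equality for }\ell_1,\dots,\ell_K.\tag{3}$$

We make two assumptions.

**(A) No enclosed itineraries.** For each type of class $k$, the legs $\ell_1,\dots,\ell_{k-1}$ all lie on the same side of its itinerary.

**(B) Enough single travelers.** Let $t$ be a type with $n(t)\ge2$ and last leg $\ell$. The final load of $\ell$, excluding single types whose last leg is $\ell$, is less than $\omega-n(t)+1$. The same holds with "first" in place of "last".

Assumption (A) holds if at most one leg sells out, or if the sold-out legs form a contiguous stretch at every step. Assumption (B) is vacuous when there are no groups.

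We say that there are *no ties* if the following holds for each $k\le K+1$: at time $\tau_k$, no leg used by a type of class at least $k$ has load $\omega$, except for $\ell_k$ when $k\le K$.

As an illustration, read the demands in Table 2 of Cardonha and Raghunathan (2024) as passenger counts. In the fluid sale of their 1,323 seats, only the Shin-Yokohama–Nagoya leg sells out, and the other legs end below 90% occupancy. Thus (A) holds and there are no ties.

### 5.2 Cutoffs and Quotas

Both policies decide online, so it suffices to consider exactly $\lfloor\sigma m\rfloor$ requests, the $i$-th of which arrives at time $i$. For $0\le x\le\sigma m$, let $A_t(x)$ count the passengers of type $t$ who have arrived by time $x$. Extend $A_t$ linearly, with slope $q_t$, beyond both ends of this range.

Put $\psi(w)=\sqrt{w\ln m}+\ln m$. By Hoeffding's inequality, the count for a window of $w$ requests deviates from its mean by more than $g\sqrt{2w\ln m}$ with probability at most $2m^{-4}$. Thus, with probability $1-O(m^{-2})$,
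$$A_t(x')-A_t(x)=q_t(x'-x)+O\big(\psi(|x'-x|)\big)\quad\text{for all }t\text{ and all real }x,x'.\tag{4}$$
Lemmas 3–5 assume (A), (B) and (4). We will also use the fact that, for each fixed $\xi>0$,
$$\psi(w)\le\xi w+O(\ln m).\tag{5}$$
Set $\eta=\ln m$ if there are no ties, and $\eta=\psi(m)$ otherwise.

We next define a *cutoff* $T_k(c)$, the time at which class $k$ would close on a train with $c$ coaches and no fragmentation. Put $T_k(0)=0$ and $T_{K+1}(c)=\sigma c$. For $1\le c\le m$ and $k=1,\dots,K$ in turn, choose a real number $T_k(c)$ such that
$$\Big|\sum_{t\ni\ell_k}A_t\big(T_{k(t)}(c)\big)-\omega c\Big|\le g.\tag{6}$$
This is possible because the sum of $A_t$ over class $k$ increases from $-\infty$ to $\infty$ with jumps of at most $g$. The *quota* of type $t$ and its truncation at class $k$ are
$$z_t(c)=A_t\big(T_{k(t)}(c)\big),\qquad z_t^k(c)=A_t\big(T_{\min\{k,k(t)\}}(c)\big).$$
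Lemma 3 shows that the quotas nearly respect the capacity of every run of consecutive coaches.

**Lemma 3 (Quotas).** *Let $1\le k\le K+1$, let $0\le b\le c\le m$, and put $w=c-b$.*

*(a) We have $T_k(c)-T_k(b)=\tau_kw+O(\psi(w))$. In particular, $T_k(c)\le\sigma m$.*

*(b) Let $j$ be a type of class at least $k$, let $\ell$ be one of its legs, and let $F$ be a set of types using $\ell$. Then*
$$\sum_{t\in F}\big(z_t^k(c)-z_t^k(b)\big)\le\omega w+O(\eta).$$

*(c) Suppose in addition that $n(j)\ge2$, that $\ell$ is the last leg of $j$, and that $F$ contains no single type with last leg $\ell$. Then (b) holds with $\omega-n(j)+1$ in place of $\omega$. The same is true for first legs.*

*Proof.* Part (a) is immediate for $k=K+1$. For $k\le K$, we use induction. Put $x=T_k(c)-T_k(b)$, and let $Q_k>0$ be the sum of $q_t$ over class $k$. For a type in an earlier class, the induction hypothesis and (4) give
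$$z_t(c)-z_t(b)=q_t\tau_{k(t)}w+O(\psi(w)).$$
Subtracting the instances of (6) for $c$ and $b$, and using (3) and (4), we obtain
$$Q_kx+O(\psi(|x|))=Q_k\tau_kw+O(\psi(w)).$$
By (5), $|x|=O(w+\ln m)$. Hence $\psi(|x|)=O(\psi(w))$, which gives the estimate in (a). The bound $T_k(c)\le\sigma m$ follows for large $m$ because $\tau_k<\sigma$.

By (a) and (4),
$$z_t^k(c)-z_t^k(b)=q_t\min\{\tau_k,\tau_{k(t)}\}\,w+O(\psi(w)).$$
Summed over $F$, the coefficient of $w$ is the fluid load that $F$ places on $\ell$ at time $\tau_k$. If this load is strictly below the claimed coefficient, (5) absorbs the error. By (B), this proves (c).

It also proves (b), unless the load equals $\omega$. In that case, $F$ contains every type using $\ell$. If there are ties, we use $\psi(w)\le\eta$. If there are none, then $\ell=\ell_k$, and (6) bounds the sum by $\omega w+2g$. ∎

### 5.3 Comparison with Strict FCFS

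Let $h_t(c)$ be the time of the first request of type $t$ that passes coach $c$ under First-Fit, with $h_t(c)=\infty$ if there is none. This is nondecreasing in $c$. Let $y_t(c)$ be the number of passengers of type $t$ who are eventually seated in coaches $1,\dots,c$.

Lemma 4 shows that every initial segment of the train follows its cutoffs. Control of all initial segments is what allows the induction to move from one class to the next.

**Lemma 4 (First-Fit follows the cutoffs).** *For every type $t$ and every $0\le c\le m$,*
$$h_t(c)\ge T_{k(t)}(c)-O(\eta)\qquad\text{and}\qquad y_t(c)=z_t(c)+O(\eta).$$

*Proof.* We use induction on the class $k$ and write $T=T_k$. Let $\mathcal S$ consist of the types of class at least $k$ that lie before all of $\ell_1,\dots,\ell_{k-1}$. For $k=1$, these are all the types. By (A), the other types of class at least $k$ lie after all these legs. They do not overlap the types in $\mathcal S$, and they are handled by reversing the line.

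Number the types in $\mathcal S$ as $1,\dots,J$ in nondecreasing order of last leg, with single types first among those sharing a last leg. Let $\theta_j$ be the maximum of zero and the numbers $T(c)-h_i(c)$ over all $i\le j$ and all $c$. Put $\theta_0=0$ and $M=\theta_J$. We claim that
$$\theta_j-\theta_{j-1}=O\big(M-\theta_j+\eta+\psi(M)\big)\qquad(1\le j\le J).\tag{7}$$

By Lemma 3(a), there is a positive $G=O(\ln m)$ with $T(c)-T(c-1)\le G$ for all $c\ge1$. We may assume that $\theta_j>\theta_{j-1}+G$, since (7) is otherwise immediate. Choose $c$ with $h_j(c)=T(c)-\theta_j$. Let $b<c$ be the largest index with
$$T(b)-h_j(b)\le\theta_{j-1}+G.$$
It exists because 0 satisfies this inequality. For $b<c'\le c$ and $i<j$, we have
$$h_j(c')<T(c')-G-\theta_{j-1}\le T(c'-1)-\theta_{j-1}\le h_i(c'-1).$$
Thus, when coach $c'$ refuses type $j$ at time $h_j(c')$, it contains no passenger of a type $i<j$.

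At that time the coach holds at least $\omega-n(j)+1$ passengers on some leg of $j$. Each of them either belongs to a class less than $k$ or has a type $i\ge j$ in $\mathcal S$. In both cases, the passenger uses the last leg $\ell$ of $j$. In the first case, this is because the itinerary continues to a sold-out leg beyond $\ell$. In the second, it follows from the numbering.

Let $F_0$ be the set of types of class less than $k$ that use $\ell$, and let $F_1$ be the set of types $i\ge j$ in $\mathcal S$ that use $\ell$. Put $M_j=\theta_{j-1}+G$, which is less than $M$, and put $M_i=M$ for $i>j$.

Consider the blocking passengers of a type $i\in F_1$ in coaches $b+1,\dots,c$. They passed coach $b$, so they arrived no earlier than $T(b)-M_i$. They arrived no later than $h_j(c)=T(c)-\theta_j$. These endpoints are in the right order, since $h_j(c)\ge h_j(b)\ge T(b)-M_j$. Summing over the coaches gives
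$$(\omega-n(j)+1)(c-b)\le\sum_{t\in F_0}\big(y_t(c)-y_t(b)\big)+\sum_{i\in F_1}\Big(A_i\big(T(c)-\theta_j\big)-A_i\big(T(b)-M_i-1\big)\Big).$$
Apply the induction hypothesis to the first sum, and apply (4) at both endpoints in the second. The right-hand side becomes
$$\sum_{t\in F_0\cup F_1}\big(z_t^k(c)-z_t^k(b)\big)+\sum_{i\in F_1}q_i(M_i-\theta_j)+O\big(\eta+\psi(M)\big).$$

The first sum here is at most $(\omega-n(j)+1)(c-b)+O(\eta)$. For $n(j)=1$, this is Lemma 3(b). For $n(j)\ge2$, it is Lemma 3(c), because the types in $F_0$ continue beyond $\ell$ and the single types in $\mathcal S$ ending at $\ell$ precede $j$. Canceling this term and separating the summand $i=j$, we get
$$q_j(\theta_j-\theta_{j-1}-G)\le(M-\theta_j)\sum_{i\in F_1\setminus\{j\}}q_i+O\big(\eta+\psi(M)\big),$$
which proves (7).

Starting from $M-\theta_J=0$ and applying (7) for $j=J,\dots,1$, we find that $M=O(\eta+\psi(M))$. By (5), $M=O(\eta)$. This proves the first assertion for class $k$.

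It follows from (4) that $y_t(c)\ge z_t(c)-O(\eta)$ for the types of class $k$. If $k\le K$, this lower bound now holds for every type using $\ell_k$. The capacity of that leg and (6) give
$$\sum_{t\ni\ell_k}y_t(c)\le\omega c\le\sum_{t\ni\ell_k}z_t(c)+g,$$
so the matching upper bounds follow.

For class $K+1$, the second assertion must be read more narrowly than stated. It holds as a lower bound for every $c$ and as an equality for $c=m$, because $z_t(m)$ counts all passengers of type $t$. The upper bound can fail for $c<m$. Neither the induction nor any later argument uses that case. ∎

To analyze SFCFS, consider the *pooled policy*, which ignores coaches. It accepts a request whenever doing so leaves at most $\omega m$ passengers on every leg.

**Lemma 5 (SFCFS follows the cutoffs).** *SFCFS makes the same decisions as the pooled policy. For each type $t$, it accepts all requests arriving by time $T_{k(t)}(m)-O(\eta)$, and it accepts $z_t(m)+O(\eta)$ passengers in total.*

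*Proof.* We first prove the estimates for the pooled policy, by induction on the class $k$. Consider a request of a type $j$ in class $k$ that arrives by time $T_k(m)-B\eta$, where $B$ is a large constant. Let $\ell$ be one of its legs. By the induction hypothesis, accepting the request would make the load of $\ell$ at most
$$\sum_{t\ni\ell}z_t^k(m)+O(\eta)-\Big(A_j\big(T_k(m)\big)-A_j\big(T_k(m)-B\eta\big)\Big).$$
By Lemma 3(b), (4) and (5), this is at most $\omega m+O(\eta)-q_jB\eta/2$, with an implicit constant independent of $B$. For large $B$, the request is therefore accepted.

Hence at least $z_j(m)-O(\eta)$ passengers of type $j$ are accepted. For $k\le K$, the upper bound follows from the capacity of $\ell_k$, as in Lemma 4. For $k=K+1$, it is immediate.

We now show that the accepted set is feasible. Seat its requests in nonincreasing order of last leg, with groups before single travelers among those sharing a last leg, using any coach with room. Suppose that a request $r$ with last leg $\ell$ fits nowhere. Every seated request that overlaps $r$ uses $\ell$. Hence at least $m(\omega-n(r)+1)$ passengers are already seated on $\ell$.

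If $n(r)=1$, this contradicts the pooled capacity. If $n(r)\ge2$, no single traveler with last leg $\ell$ has yet been seated. Each type $t$ has $q_t\tau_{k(t)}m+o(m)$ accepted passengers, so this contradicts (B) for large $m$.

Every subset of the accepted set is thus feasible, whereas a set that exceeds the pooled capacity is not. By induction on the arrivals, SFCFS agrees with the pooled policy. ∎

Combining the two descriptions gives our second main result.

**Theorem 2.** *Consider the arrival rate model with $m$ coaches of fixed capacity and at most $\sigma m$ requests, and assume (A) and (B). The expected number of requests accepted by exactly one of First-Fit and SFCFS is $O(\sqrt{m\log m})$. If there are no ties, it is $O(\log m)$.*

*Proof.* Suppose that (4) holds. By Lemma 4 with $c=m$ and Lemma 5, there is a constant $B$ such that both policies accept all requests of type $t$ arriving by time $T_{k(t)}(m)-B\eta$. These requests comprise at least $z_t(m)-O(\eta)$ passengers. Each policy accepts at most $z_t(m)+O(\eta)$ passengers of this type, so the policies disagree on $O(\eta)$ requests. The failure of (4) contributes $O(1/m)$ to the expectation. ∎

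For bounded fares, the expected revenues differ by the same order. When the objective is the number of seats used, the logarithm can be removed.

**Corollary 3.** *Consider infinitely many one-seat coaches and an infinite sequence of independent single travelers with a fixed distribution on a fixed line. Suppose that one leg is strictly more likely to be requested than every other. Then there is a random variable $Z$ with finite mean such that, at all times, First-Fit uses at most $Z$ seats more than the minimum needed for the requests received.*

*Proof.* The busiest leg is $\ell_1$. Choose $\sigma$ slightly larger than $\tau_1$, so that $K=1$ and there are no ties. Both (A) and (B) hold.

The assignments to the first $m$ seats do not depend on later seats, so Lemma 4 applies for each large $m$ with probability $1-O(m^{-2})$. On that event, no request avoiding $\ell_1$ passes seat $m-1$ before time $\sigma m-O(\log m)$. On the other hand, $m$ requests using $\ell_1$ arrive by time $\tau_1m+o(m)$, and one of them must pass seat $m-1$. The first occupant of seat $m$ therefore uses $\ell_1$.

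Let $Z$ count the seats whose first occupant avoids $\ell_1$. Its mean is finite because $\sum_m m^{-2}<\infty$. Every other occupied seat carries a passenger on $\ell_1$, and these passengers need distinct seats in any plan. ∎

## 6 Limits of the Guarantees

Proposition 1 shows that postponing assignments can matter when an itinerary is enclosed by sold-out legs.

**Proposition 1.** *There is a demand distribution with single travelers, violating (A), for which First-Fit and SFCFS disagree on at least $m/8-o(m)$ requests in expectation.*

*Proof.* Take $\omega=1$, four legs, and $65m$ requests. The itineraries $\{1\}$, $\{1,2\}$, $\{3,4\}$ and $\{4\}$ each have probability $16/65$. The *middle* itinerary $\{2,3\}$ has probability $1/65$.

With single travelers, SFCFS is the pooled policy, by the seating argument in Lemma 5. By the law of large numbers, it first fills legs 1 and 4, accepting $m/2+o(m)$ requests for each of $\{1,2\}$ and $\{3,4\}$ with high probability. It therefore accepts $m/2+o(m)$ middle requests in expectation.

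Under First-Fit, call a seat *ready* if it receives both $\{1\}$ and $\{4\}$ before any other request. Suppose that legs 1 and 2 of a seat are free. If an arriving $\{1\}$ would go to this seat, then so would an arriving $\{1,2\}$, and the two arrivals are equally likely. The same holds for $\{4\}$ and $\{3,4\}$.

Consider a process that starts at 1, doubles when the seat receives $\{1\}$ or $\{4\}$, and drops to 0 when it receives anything else. This process is a nonnegative supermartingale, and it reaches 4 if the seat becomes ready. Each seat thus becomes ready with probability at most $1/4$.

If a middle request takes a seat that is not ready, then leg 1 or leg 4 of that seat is still free. The request therefore precedes the $m$-th arrival of $\{1\}$ or the $m$-th arrival of $\{4\}$. The expected number of such middle requests is at most $2m/16$. Hence First-Fit accepts at most $m/4+m/8=3m/8$ middle requests in expectation. ∎

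Random-Fit assigns each request to a coach chosen uniformly among those with enough room. It performs well on the four-leg instances of Cardonha and Raghunathan (2024), but it has no guarantee like Corollary 1.

**Proposition 2.** *Let $d=s^2$ for an integer $s\ge2$, and take $m$ one-seat coaches, where $2s$ divides $m$. There is a feasible instance with fares equal to distance on which Random-Fit has competitive ratio $O(\log d/\sqrt d)$ in random order. For fixed $d$, the ratio of First-Fit on this instance tends to 1 as $m\to\infty$.*

*Proof.* Take $m/s$ one-leg requests for each leg and $m/2$ requests for the whole line. Then $W\le m$, all requests can be seated, and the optimum is at least $s^2m/2$. Corollary 1 gives the assertion about First-Fit.

There are $sm$ one-leg requests. Under Random-Fit, each takes any given completely empty seat with probability at least $1/m$. After the first $k=\lceil m\ln s\rceil$ of them, the expected number of completely empty seats is at most $m/s$. The expected number of whole-line requests arriving before that moment is $(m/2)k/(sm+1)\le k/(2s)$. The expected revenue is therefore at most
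$$sm+s^2\left(\frac ms+\frac k{2s}\right)=O(sm\log s).$$
Dividing by $s^2m/2$ proves the claim. ∎

## 7 Conclusions and Future Work

Under random arrivals, First-Fit keeps fragmentation sublinear without any information about demand. When $N/W$ is bounded and $g\le\sqrt N$, its asymptotic worst-case loss is the one already imposed by fairness and by the indivisibility of groups. For a fixed demand distribution satisfying (A) and (B), postponing assignments changes the outcome for a vanishing fraction of customers.

These results are asymptotic. The leg-independent error in Theorem 1 decays slowly, and the constants in our proof of Theorem 2 can be exponential or worse in the number of types. They do not give useful numerical bounds for a train with sixteen coaches.

We do not know whether the error in Corollary 2 can be reduced to $O(n^{1-\gamma})$ for an absolute $\gamma>0$, even for interval graphs. We also do not know how fast $n/\chi$ can grow before First-Fit ceases to be asymptotically optimal. On the operational side, Proposition 1 raises the question of whether an equally simple rule can match SFCFS on lines with several separate bottlenecks.
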